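\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,eucal}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\corank}{corank}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}

\numberwithin{equation}{section}

\title[Corank of random circulant matrices]{The corank of random
circulant matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $n\times n$ circulant matrices whose first row consists of
independent, not necessarily identically distributed, random variables
with no atom of mass above $1-\delta$. For fixed $s\ge1$ and
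$0<\delta\le 1/2$ and large $n$, the largest possible probability of
corank at least $s$ is shown to be $n^{-\Theta(\sqrt m)}$, where $m$ is
the least divisor of $n$ which is at least $s$. The lower bound comes
from random signs with weights arbitrarily close to $1$. For prime $n$
and $s\ge2$ the answer is $\exp(-\Theta(\sqrt n\log n))$, whereas for
identically distributed entries the probability is exponentially small.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_0,\dotsc,X_{n-1}$ be independent complex random variables, and
let $\CM_n=[X_{l-j}]_{j,l}$, with indices taken modulo $n$, be the
circulant matrix having them as its first row. Put $\omega=e^{2\pi i/n}$.
The discrete Fourier transform diagonalizes $\CM_n$, so its corank is
the number of zeros among the eigenvalues
\[
\lambda_k=\sum_{j=0}^{n-1}\omega^{jk}X_j,\qquad k\in\Z/n\Z .
\]
By the \emph{order} of $\lambda_k$ we mean the order of the root of
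unity $\omega^k$.

When the $X_j$ are uniform signs, Meckes \cite{Meckes} showed that an
eigenvalue of order $m$ vanishes with probability at most
$2^{-\varphi(m)}$, where $\varphi$ is Euler's function. For an odd
prime $n$ the singularity probability is then $2^{1-n}$. He asked how
this probability depends in general on the factorization of $n$. Miller
\cite{Miller} found its asymptotics for all $n$; if the least prime
factor of $n$ is a fixed odd prime $q$, it has order $n^{-(q-1)/2}$.
Other i.i.d.\ entries are considered in \cite{BM,Demmel}. The limit
theorems of \cite{Meckes} do not require identically distributed
entries, and one may ask whether the singularity bounds do. For
matrices with $n^2$ independent entries, the singularity probability
remains exponentially small when each sign is multiplied by its own
weight from, say, $[1/2,2]$; see \cite{LTV}.

This paper shows that circulant matrices behave differently, and
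determines how much of the bound in \cite{Meckes} survives. Our only
assumption on the entries is that, for some fixed $0<\delta\le1/2$,
\begin{equation}\label{E:atoms}
\Prob[X_j=z]\le 1-\delta\qquad\mbox{for all $j$ and all $z\in\C$.}
\end{equation}
For $n\ge s$, let $m_s(n)$ be the least divisor of $n$ which is at
least $s$; thus $m_2(n)$ is the least prime factor of $n$. We prove
that for fixed $s$ and $\delta$ and all large $n$,
\begin{equation}\label{E:main}
n^{-C\sqrt{m_s(n)}}\le \sup\Prob[\corank\CM_n\ge s]\le n^{-c\sqrt{m_s(n)}}.
\end{equation}
The supremum is over all independent entries satisfying
\eqref{E:atoms}, and $c,C>0$ depend only on $s$ and $\delta$. For
prime $n$, $s=2$ and $\delta=1/2$ we find the constant to within a
factor of two:
\[
e^{-(1/2+o(1))\sqrt n\log n}\le \sup\Prob[\corank\CM_n\ge 2]
\le e^{-(1/4-o(1))\sqrt n\log n}.
\]
For real entries, the largest probability that a given eigenvalue of
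order $m$ vanishes is $n^{-\Theta(\sqrt{\varphi(m)})}$, uniformly in $m$.

Section \ref{S:examples} constructs the examples, whose entries are
signs with real weights close to $1$. Section \ref{S:upper} proves the
matching upper bounds. Section \ref{S:iid} shows that for identically
distributed entries satisfying \eqref{E:atoms}, a bound exponential in
$\varphi(m)$ does hold.

\section{Singularity of weighted sign matrices}\label{S:examples}

Throughout the paper $\xi_0,\xi_1,\dotsc$ are independent uniform
signs. In this section $X_j=d_j\xi_j$ for deterministic positive
weights $d_j$, so that \eqref{E:atoms} holds with $\delta=1/2$.

\begin{thm}\label{T:lower}
There is an absolute constant $C$ with the following property. Let
$0<\eps<1$, $s\ge1$ and $n\ge n_0(s,\eps)$. Each of the following
holds for a suitable choice of weights
$d_0,\dotsc,d_{n-1}\in[1-\eps,1+\eps]$.
\begin{enumerate}
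\item For a prescribed eigenvalue $\lambda_k$ of order $m$,
\[
\Prob[\lambda_k=0]\ge n^{-C\sqrt{\varphi(m)}}.
\]
\item $\Prob[\corank\CM_n\ge s]\ge n^{-Cs^2\sqrt{m_s(n)}}$.
\item If $n$ is prime, then
\[
\Prob[\lambda_1=\lambda_{-1}=0]\ge e^{-(1/2+o(1))\sqrt n\log n},
\]
where $o(1)\to0$ as $n\to\infty$ with $\eps$ fixed.
\end{enumerate}
\end{thm}

The eigenvalue $\lambda_k$ is the endpoint of a random walk with steps
$\pm d_j\omega^{jk}$. The weights cannot change the directions of the
steps, but they can lower the rank of the group which the steps
generate. For instance, if $\zeta=e^{2\pi i/5}$, then $1$, $\zeta$,
$\zeta^2$, $1+\zeta$ and $\zeta+\zeta^2$ are real multiples of the five
fifth roots of unity, and they generate a group of rank $3$ instead of
$4$. In general the identity
\[
2\cos(x-y)\,e^{i(x+y)}=e^{2ix}+e^{2iy}
\]
gives on the order of $R^2$ directions from $R$ generators.

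The next proposition turns a small set of generators into a lower bound
for the probability. Its proof also moves the weights close to $1$ and
removes any parity obstruction to a return to the origin.

\begin{prop}\label{T:transfer}
Let $0<\eps<1$, $t\ge1$ and $n\ge n_0(t,\eps)$. Let $m$ divide $n$, let
$\zeta$ be a primitive $m$th root of unity, and let
$\pm k_1,\dotsc,\pm k_t$ be $2t$ distinct residues modulo $m$. Put
\[
u_j=(\zeta^{jk_1},\dotsc,\zeta^{jk_t})\in\C^t.
\]
Suppose there are $g_1,\dotsc,g_R\in\C^t$ and real numbers
$b_0,\dotsc,b_{m-1}$ with $0<\beta\le\abs{b_j}\le1$, such that each
$b_ju_j$ is a combination of $g_1,\dotsc,g_R$ with coefficients in
$\{0,\pm1\}$, at most $w$ of them nonzero. Define
\[
N=\left(2e\left(1+\frac{4}{\eps\beta}\sqrt{\frac{wn}{R}}\right)\right)^R .
\]
Then there are weights $d_0,\dotsc,d_{n-1}\in[1-\eps,1+\eps]$ with
\[
\Prob\Bigg[\sum_{j=0}^{n-1}\xi_jd_ju_j=0\Bigg]
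\ge n^{-1}\,2^{-17t\sqrt m}\,(2N)^{-\kappa},
\]
where $\kappa=1$ if $n=m$ and $\kappa=2$ otherwise.
\end{prop}

\begin{proof}
Extend $b_j$ with period $m$. Let $c_j$ be an integer nearest to
$1/(\eps b_j)$, and provisionally set $d_j=\eps c_jb_j$. Then
$\abs{d_j-1}\le\eps/2$ and $\abs{c_j}\le2/(\eps\beta)$.

For any set $I$ of at most $n$ indices we can write
\[
S_I:=\sum_{j\in I}\xi_jd_ju_j=\eps\sum_{l=1}^R Y_lg_l,
\]
where $Y\in\Z^R$ is random and $\E\abs{Y}^2\le4wn/(\eps\beta)^2$. By
the Markov and Cauchy--Schwarz inequalities, with probability at least
$3/4$ the $\ell^1$ norm of $Y$ is at most $L=4\sqrt{wnR}/(\eps\beta)$.
The number of such integer vectors is at most
$2^R\binom{\lfloor L\rfloor+R}{R}\le N$. Thus there is a set $A_I$ with
\begin{equation}\label{E:few}
\abs{A_I}\le N,\qquad \Prob[S_I\in A_I]\ge3/4 .
\end{equation}

Let $h=\lfloor n/(2m)\rfloor$. If $h\ge1$, let $I$ and $I'$ consist of
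the first $h$ and the next $h$ periods. Then $S_I$ and $S_{I'}$ are
independent, symmetric and identically distributed, so
\[
\Prob[S_I+S_{I'}=0]=\sum_y\Prob[S_I=y]^2\ge\frac{(3/4)^2}{N}\ge\frac1{2N}.
\]
This suffices if $n/m$ is even. Otherwise one period $P$ remains, and it
is enough to choose the weights on $P$ so that its contribution vanishes
with probability at least $n^{-1}2^{-17t\sqrt m}(2N)^{-1}$.

Put $T=\lceil16t\sqrt m\rceil$. There is an $m_0=m_0(t,\eps)$ such that
\[
64t^2\le T\le m\quad\mbox{and}\quad 4t/\sqrt T\le\eps
\]
for $m\ge m_0$. If $m<m_0$, give every index in $P$ weight $1$. Since
$\sum_{j\in P}u_j=0$, the contribution of $P$ vanishes with probability
at least $2^{-m_0}$, which exceeds $1/n$ for large $n$.

Assume now that $m\ge m_0$, and regard $u_j$ as a vector in $\R^{2t}$.
We have $\abs{u_j}=\sqrt t$, and the hypothesis on $k_1,\dotsc,k_t$ gives
$\sum_{j\in P}u_ju_j^{\mathsf T}=\frac m2 I_{2t}$. For a uniformly
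random $T$-element set $F\subseteq P$, the matrix
$G=\sum_{j\in F}u_ju_j^{\mathsf T}$ has mean $\frac T2I_{2t}$, and each
of its $4t^2$ entries has variance at most $T$. We may therefore fix
$F$ so that $\Vert G-\frac T2I_{2t}\Vert\le2t\sqrt T\le T/4$. Then
$\Vert G^{-1}\Vert\le4/T$.

We keep the weights on $P\setminus F$. Since
$\E\vert S_{P\setminus F}\vert^2\le4tm$, Markov's inequality and
\eqref{E:few} give a point $y$ with
\[
\abs{y}\le4\sqrt{tm},\qquad\Prob[S_{P\setminus F}=y]\ge\frac1{2N}.
\]
For $j\in F$ put $x_j=-\langle u_j,G^{-1}y\rangle$. Then
$\abs{x_j}\le16t\sqrt m/T\le1$ and $\sum_{j\in F}x_ju_j=-y$. By
considering independent signs with means $x_j$, we find
$\sigma_j\in\{\pm1\}$ such that
\[
y'=\sum_{j\in F}(\sigma_j-x_j)u_j
\quad\mbox{satisfies}\quad \abs{y'}\le\sqrt{tT}.
\]
Redefine the weights on $F$ by
$d_j=1-\sigma_j\langle u_j,G^{-1}y'\rangle$. Then
$\abs{d_j-1}\le4t/\sqrt T\le\eps$, and
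\[
\sum_{j\in F}\sigma_jd_ju_j=\sum_{j\in F}\sigma_ju_j-y'=-y .
\]
The contribution of $P$ vanishes if $S_{P\setminus F}=y$ and
$\xi_j=\sigma_j$ for all $j\in F$. This has probability at least
$2^{-T}(2N)^{-1}$, and $T\le17t\sqrt m$.
\end{proof}

\medskip

We need one fact about divisors, both here and in the next section.

\begin{prop}\label{T:divisors}
Suppose $m=m_s(n)>s^2$. Then $m$ is prime, and $n$ has a divisor $a<s$
such that every divisor of $n$ either divides $a$ or has a prime factor
which is at least $m$.
\end{prop}

\begin{proof}
Necessarily $s\ge2$, and $n$ has no divisor in $[s,s^2]$. The divisors
of $n$ below $s$ are therefore closed under least common multiples, so
they all divide the largest one, $a$. Given a divisor $b\ge s$ of $n$,
let $b'$ be the least divisor of $b$ which is at least $s$. Then
$b'\ge m>s^2$, while all proper divisors of $b'$ are below $s$. Hence
$b'$ is prime. Taking $b=m$ shows that $m$ is prime.
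\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
We first treat a bounded divisor $m$ of $n$. Consider a residue class
of indices modulo $m$. If its size $n/m$ is even, give its members
weight $1$. If its size is odd, let $h=\lceil1/\eps\rceil$, give $h$ of
its members weight $1+1/h$, and give the rest weight $1$. The $h$
heavier terms can then cancel $h+1$ of the others, leaving an even
number of signs. In both cases the sum of the $X_j$ over the class
vanishes with probability at least $c_\eps/\sqrt n$, for large $n$ and
some $c_\eps>0$. If this happens in every class, then the $m$
eigenvalues whose orders divide $m$ all vanish. The probability of this
is at least
\begin{equation}\label{E:bounded}
(c_\eps/\sqrt n)^m\ge n^{-m}.
\end{equation}
This proves (1) when $m\le2$, and (2) when $m_s(n)\le(s+1)^2+2$.

In the remaining cases of (1) and (2) we apply Proposition
\ref{T:transfer} with each $b_j$ of the form $\Re(\tau z)$, where
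$\tau=e^{\pi i/(4m)}$ and $z^m=1$. The argument of $\tau z$ is an odd
multiple of $\pi/(4m)$, and the zeros of the cosine are even multiples.
So we may take $\beta=1/(2m)$. With $w=R$ we have $2N\le n^{2R}$ for
large $n$, and the proposition gives probability at least
\begin{equation}\label{E:crude}
n^{-1-4R}\,2^{-17t\sqrt m}.
\end{equation}

\medskip

For (1), let $m\ge3$, $t=1$ and $u_j=\omega^{jk}$. By accumulating the
prime power factors of $m$ one at a time, write $m=m'Qm''$ with pairwise
coprime factors, $Q$ a prime power, and
\[
\varphi(m')\le\sqrt{\varphi(m)}\le\varphi(m'Q).
\]
Then also $\varphi(m'')\le\sqrt{\varphi(m)}$. Let $\rho$ be a primitive
$Q$th root of unity and put
$M=\lceil\sqrt{\varphi(m)}/\varphi(m')\rceil$. Each $u_j$ can be written
as $z_1z_2$, where
\[
z_1=\alpha'\rho^{x},\quad z_2=\alpha''\rho^{My},\qquad
0\le x<M,\quad 0\le y<\lceil Q/M\rceil,
\]
and $\alpha'$, $\alpha''$ are $m'$th and $m''$th roots of unity. With
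$b_j=\Re(\tau z_1\overline{z_2})$,
\[
b_ju_j=\tfrac12\tau\rho^{2x}(\alpha')^2
+\tfrac12\overline\tau\rho^{2My}(\alpha'')^2 .
\]
For any $l$, all $l$th roots of unity are combinations of $\varphi(l)$
fixed numbers with coefficients in $\{0,\pm1\}$. For a prime power $l$
the power basis has this property, and for general $l$ one takes
products of these bases. We may therefore take
\[
R=M\varphi(m')+\lceil Q/M\rceil\varphi(m'')\le5\sqrt{\varphi(m)},
\]
where we used $Q\le2\varphi(Q)$. Since $m/\varphi(m)\le1+\log_2m$,
part (1) follows from \eqref{E:crude}.

\medskip

For (2), let $m=m_s(n)>(s+1)^2+2$, which is prime by Proposition
\ref{T:divisors}. Congruences are now modulo $m$. Some
$D\in\{-1,2,-2\}$ is a quadratic residue, say $D\equiv\mu^2$. By the
pigeonhole principle there is a nonzero $(a,b)\in\Z^2$ with
$\abs a,\abs b\le\sqrt m$ and $a+\mu b\equiv0$. Both $(a,b)$ and
$(Db,a)$ lie in the kernel of $(x,y)\mapsto x+\mu y\bmod m$, and they
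are linearly independent because $a^2-Db^2\ne0$. Reducing modulo the
lattice they generate, we can write each residue as
\[
j\equiv x_j+\mu y_j,\qquad\abs{x_j},\abs{y_j}\le2\sqrt m .
\]
Put $j^*\equiv x_j-\mu y_j$, and define
\[
k_h\equiv\frac{\mu+h}{\mu-h},\qquad h=2,\dotsc,s+1 .
\]
For $h,h'$ in this range we have $0<hh'-D<m$. In particular
$h\not\equiv\pm\mu$, so $k_h$ is defined. Moreover $k_h\equiv k_{h'}$
forces $h=h'$, and $k_h\equiv-k_{h'}$ would force $hh'\equiv D$. Thus
the $2s$ residues $\pm k_h$ are distinct. Direct computation gives
\[
k_hj+j^*\equiv\frac{2\mu}{\mu-h}(x_j+hy_j),\qquad
k_hj-j^*\equiv\frac{2}{\mu-h}(hx_j+Dy_j).
\]
For fixed $h$, each of these takes at most $17s\sqrt m$ values as $j$
varies. Take $\zeta=\omega^{n/m}$ and $b_j=\Re(\tau\zeta^{j^*})$, so that
\[
b_j\zeta^{jk_h}=\tfrac12\tau\zeta^{k_hj+j^*}
+\tfrac12\overline\tau\zeta^{k_hj-j^*}.
\]
Using separate generators for each coordinate, Proposition
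\ref{T:transfer} applies with $t=s$ and $R\le34s^2\sqrt m$. When the sum
in that proposition vanishes, so do the $s$ eigenvalues
$\lambda_{k_hn/m}$. Part (2) follows from \eqref{E:crude}.

\medskip

For (3), take $m=n$, $t=1$ and $u_j=\omega^j$. To get the stated
constant we must keep the $b_j$ farther from zero. Each $u_j$ equals
$\pm e^{\pi ia/n}$ for some $0\le a<n$. Split this range of $a$ into two
intervals, of lengths $\lceil n/\log n\rceil$ and
$n-\lceil n/\log n\rceil$. In an interval of length $L$ starting at
$a_0$, put $M=\lceil\sqrt L\rceil$ and write $a=a_0+x+My$ with
$0\le x,y<M$. Let
\[
b_j=\cos\frac{\pi(x-My+L/2)}{n}.
\]
Then
\[
\pm b_ju_j=\tfrac12e^{\pi i(a_0+2x+L/2)/n}
+\tfrac12e^{\pi i(a_0+2My-L/2)/n}.
\]
Each interval needs $2M$ generators, so $R=(2+o(1))\sqrt n$ and $w=2$.
For large $n$,
\[
\abs{x-My+L/2}\le\frac L2+2M\le\frac n2-\frac{n}{3\log n},
\]
so we may take $\beta=1/(2\log n)$. It follows that
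\[
\log N=\left(\tfrac14+o(1)\right)R\log n
=\left(\tfrac12+o(1)\right)\sqrt n\log n .
\]
Proposition \ref{T:transfer}, with $\kappa=1$, gives the stated bound
for $\Prob[\lambda_1=0]$. Finally $\lambda_{-1}=\overline{\lambda_1}$,
since the entries are real.
\end{proof}

\medskip

The proof of (2) uses a set of points $(j,j^*)$ whose first coordinate
takes every value, while the projections $k_hj\pm j^*$ are all small.
Such sets are the subject of the arithmetic Kakeya problem of Katz and
Tao \cite{KT,GR}. There the slopes are fixed in advance. Here they may
depend on the modulus, which is what allows projections of size
$O_s(\sqrt m)$. The effect of arithmetically complicated slopes on that
problem is studied in \cite{Tao}.

\section{Upper bounds for independent entries}\label{S:upper}

We now show that no choice of independent entries does essentially
better than the weighted signs of Theorem \ref{T:lower}.

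\begin{thm}\label{T:upper}
Let the $X_j$ be independent complex random variables satisfying
\eqref{E:atoms}.
\begin{enumerate}
\item $\Prob[\CM_n\mbox{ is singular}]\le C/\sqrt n$, where $C=C(\delta)$.
\item For $s\ge1$ and $n\ge n_0(s,\delta)$,
\[
\Prob[\corank\CM_n\ge s]\le n^{-c\sqrt{m_s(n)}},\qquad c=c(s,\delta)>0 .
\]
\item If the $X_j$ are real, $n\ge n_0(\delta)$, and $\lambda_k$ has
order $m$, then
\[
\Prob[\lambda_k=0]\le n^{-c\sqrt{\varphi(m)}},\qquad c=c(\delta)>0 .
\]
\item If $\delta=1/2$ and $n$ is prime, then, uniformly in the
distributions,
\[
\Prob[\corank\CM_n\ge2]\le e^{-(1/4-o(1))\sqrt n\log n}.
\]
\end{enumerate}
\end{thm}

No moment assumptions are made. Part (1) extends the bound proved in
\cite{Meckes} for signs, and it is sharp for every large $n$ by
\eqref{E:bounded} with $m=1$. Part (2) and Theorem \ref{T:lower} together
give \eqref{E:main}.

The proof rests on two propositions. The first shows that the steps of
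the walks $\lambda_k$ and $\lambda_l$ cannot both span spaces of small
dimension unless $\omega^{k-l}$ has small order. From now on subspaces
and dimensions are taken over $\Q$.

\begin{prop}\label{T:intersection}
Let $W$ and $W'$ be finite-dimensional subspaces of $\C$, and let
$\zeta$ be a primitive $m$th root of unity. Then
\[
\frac1m\sum_{j=0}^{m-1}\dim(\zeta^jW\cap W')
\le\frac{\dim W\,\dim W'}{\varphi(m)} .
\]
\end{prop}

\begin{proof}
We may assume $W'\ne0$. Let $V$ be the $\Q(\zeta)$-span of $W+W'$,
which is finite-dimensional. For a subspace $U\subseteq V$ put
\[
g(U)=\sum_{j=0}^{m-1}\dim(\zeta^jW\cap U).
\]
Then $g(\zeta U)=g(U)$. Since $A\cap(U+U')$ contains
$(A\cap U)+(A\cap U')$ for every subspace $A$, we also have
\[
g(U+U')+g(U\cap U')\ge g(U)+g(U').
\]
Let $\theta$ be the largest of the finitely many values of
$g(U)/\dim U$ for $U\ne0$. If $U$ and $U'$ both attain it, then
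\[
g(U+U')\ge\theta\big(\dim U+\dim U'-\dim(U\cap U')\big)=\theta\dim(U+U'),
\]
so $U+U'$ attains it too. Hence there is a unique largest subspace
$U_0$ attaining $\theta$, and by uniqueness $\zeta U_0=U_0$. Thus $U_0$
is a nonzero vector space over $\Q(\zeta)$, and
$\dim U_0\ge\varphi(m)$. Therefore
\[
\frac{g(W')}{\dim W'}\le\frac{g(U_0)}{\dim U_0}
\le\frac{m\dim W}{\varphi(m)} . \qedhere
\]
\end{proof}

\medskip

This is the standard argument for the uniqueness of a maximal
destabilizing subobject, due to Harder and Narasimhan \cite{HN} and used
for filtered vector spaces by Faltings and W\"ustholz \cite{FW}. A
related use of submodularity in field extensions appears in \cite{BSZ}.
No novelty is claimed for that argument, or for the next proposition.
The latter is a form of Hal\'asz's inequality \cite{Halasz}, as refined
by Ferber, Jain and Zhao \cite{FJZ}, and we include its short proof.

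\begin{prop}\label{T:Halasz}
Let $(v_j)$ be a finite family of complex numbers, let $r\ge1$ be an
integer, and let $L>0$. Suppose that for every subspace $W$ of dimension
less than $r$, there are at least $L$ indices $j$ with $v_j\notin W$.
Then for every $z\in\C$,
\[
\Prob\Big[\sum_j\xi_jv_j=z\Big]\le(r/L)^{r/2}.
\]
\end{prop}

\begin{proof}
Choose a maximal collection $B_1,\dotsc,B_\ell$ of disjoint $r$-element
sets of indices, on each of which the $v_j$ are linearly independent.
The remaining $v_j$ span a space of dimension less than $r$, so
$r\ell\ge L$.

Identify the group generated by the $v_j$ with $\Z^D$, and let $\theta$
be uniform on $(\R/\Z)^D$. For each $h$, the variables
$\langle\theta,v_j\rangle$ with $j\in B_h$ are independent and uniform
on $\R/\Z$. By Fourier inversion and H\"older's inequality, the
probability in question is at most
\begin{align*}
\E\prod_j\abs{\cos2\pi\langle\theta,v_j\rangle}
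&\le\prod_{h=1}^{\ell}\Big(\E\prod_{j\in B_h}
   \abs{\cos2\pi\langle\theta,v_j\rangle}^\ell\Big)^{1/\ell}\\
&=\left(\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^\ell x\,dx\right)^r .
\end{align*}
Since $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$, this is at most
$\ell^{-r/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
We first reduce to entries with two values. Using a Borel isomorphism
of $\C$ with $\R$ and a quantile function, choose a map
$q_j:(0,1)\to\C$ which carries Lebesgue measure to the law of $X_j$ and
whose level sets are intervals. These have length at most $1-\delta$.
If $q_j(x)=q_j(x+1/2)$, then $[x,x+1/2]$ lies in the level set
containing $1/2$, so such $x$ form a set of measure at most
$1/2-\delta$. Let $U_j$ be independent and uniform on $(0,1/2)$,
independent of the signs, and define $a_j,d_j$ by
\[
a_j-d_j=q_j(U_j),\qquad a_j+d_j=q_j(U_j+1/2).
\]
We may then assume that
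\begin{equation}\label{E:two-point}
X_j=a_j+\xi_jd_j,\qquad\Prob[d_j\ne0]\ge2\delta .
\end{equation}
If $X_j$ is real, so is $d_j$ almost surely.

Let $J=\{j:d_j\ne0\}$. By Chernoff's bound,
\begin{equation}\label{E:Chernoff}
\Prob\big[\abs J<\delta n\big]\le e^{-\delta n/4}.
\end{equation}
For large $n$ this is less than $n^{-\sqrt n}$, so it can be absorbed
into each of the stated bounds. We condition on all the $(a_j,d_j)$ and
assume $\abs J\ge\delta n$. When $\delta=1/2$ we have $\abs J=n$ almost
surely.

Fix an integer $r\ge1$ and a number $0<\eta\le1/4$. Call $k$
\emph{exceptional} if some subspace of dimension less than $r$ contains
$d_j\omega^{jk}$ for all but fewer than $\eta\abs J$ of the $j\in J$.
By Proposition \ref{T:Halasz},
\begin{equation}\label{E:ordinary}
\Prob[\lambda_k=0]\le\left(\frac{r}{\eta\abs J}\right)^{r/2}
\qquad\mbox{if $k$ is not exceptional.}
\end{equation}
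Suppose that $k$ and $l$ are exceptional, with subspaces $W$ and $W'$,
and let $\zeta=\omega^{l-k}$ have order $b$. For more than
$(1-2\eta)\abs J$ indices $j\in J$, the nonzero number $d_j\omega^{jl}$
lies in $\zeta^jW\cap W'$. As $j$ runs from $0$ to $n-1$, each power of
$\zeta$ occurs $n/b$ times. Proposition \ref{T:intersection} therefore
gives
\begin{equation}\label{E:pair}
\varphi(b)<\frac{r^2n}{(1-2\eta)\abs J}.
\end{equation}
In parts (1)--(3) we take $\eta=1/4$, so that
$\varphi(b)<2r^2/\delta$. With this choice, if $r\le\sqrt n$ and
$n\ge n_0(\delta)$, the bound in \eqref{E:ordinary} is at most
$n^{-r/6}$.

\medskip

For (1), take $r=3$. There are only finitely many roots of unity whose
order $b$ satisfies $\varphi(b)<18/\delta$, so the number of exceptional
$k$ is bounded in terms of $\delta$. For each of them, Proposition
\ref{T:Halasz} with $r=1$ gives
$\Prob[\lambda_k=0]\le(\delta n)^{-1/2}$. By \eqref{E:ordinary}, the
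other $k$ contribute at most $n(12/(\delta n))^{3/2}$ in total.

For (2), let $m=m_s(n)$ and $r=\lfloor\sqrt{\delta(m-1)/2}\rfloor$. If
$m\le s^2$ or $r<12$, then $m$ is bounded in terms of $s$ and $\delta$,
and the claim follows from (1). Otherwise let $a<s$ be as in Proposition
\ref{T:divisors}. For any two exceptional indices, \eqref{E:pair} gives
$\varphi(b)<m-1$, and so $b$ divides $a$. The exceptional indices thus
lie in one coset of the subgroup of order $a$, and there are fewer than
$s$ of them. If the corank is at least $s$, then $\lambda_k=0$ for some
$k$ which is not exceptional. This has probability at most
$n^{1-r/6}\le n^{-r/12}$.

For (3), let $r=\max\{1,\lfloor\frac12\sqrt{\delta\varphi(m)}\rfloor\}$.
We claim that $k$ is not exceptional. This is clear if $r=1$. If $r>1$
and $k$ were exceptional, then by complex conjugation so would be $-k$.
The order $b$ of $\omega^{2k}$ satisfies
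$\varphi(b)\ge\varphi(m)/2\ge2r^2/\delta$, contradicting
\eqref{E:pair}. Hence $\Prob[\lambda_k=0]\le n^{-r/6}$, and
$r\ge\frac14\sqrt{\delta\varphi(m)}$.

For (4), we have $\abs J=n$. Take $\eta=1/\log n$ and
$r=\lfloor\sqrt{(1-2\eta)(n-1)}\rfloor$. Distinct indices give
$\varphi(b)=n-1$, so by \eqref{E:pair} at most one index is exceptional.
By \eqref{E:ordinary},
\[
\Prob[\corank\CM_n\ge2]\le n\left(\frac{\log n}{\sqrt n}\right)^{r/2}
=e^{-(1/4-o(1))\sqrt n\log n}. \qedhere
\]
\end{proof}

\medskip

We have not determined the best constant in part (4), or how the
constants in \eqref{E:main} should grow with $s$.

\section{Identically distributed entries}\label{S:iid}

If the $X_j$ are rational and satisfy \eqref{E:atoms}, the argument of
\cite{Meckes} bounds the probability that an eigenvalue of order $m$
vanishes by $(1-\delta)^{\varphi(m)}$, whether or not the entries are
identically distributed. The last result shows that identical
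distribution is also enough on its own for an exponential bound. An
example as in Theorem \ref{T:lower}(3) must therefore use both
irrational values and unequal distributions.

\begin{thm}\label{T:iid}
Let the $X_j$ be i.i.d.\ complex random variables satisfying
\eqref{E:atoms}; their law may depend on $n$. If $\lambda_k$ has order
$m$, then
\[
\Prob[\lambda_k=0]\le e^{-\delta\varphi(m)/6}.
\]
In particular, $\Prob[\corank\CM_n\ge2]\le ne^{-\delta(n-1)/6}$ when $n$
is prime.
\end{thm}

\begin{proof}
Use \eqref{E:two-point}, with the pairs $(a_j,d_j)$ now i.i.d., and put
$\zeta=\omega^k$. Let $\varrho$ be the dimension of the span of the
$d_j\zeta^j$. Given all the $(a_j,d_j)$ and the signs outside a basis,
at most one choice of the remaining signs makes $\lambda_k$ vanish.
Hence $\Prob[\lambda_k=0]\le\E\,2^{-\varrho}$.

Let $j_1,\dotsc,j_n$ be an independent uniformly random ordering of the
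indices, and let $W_h$ be the span of the first $h$ numbers
$d_{j_l}\zeta^{j_l}$. Because the $d_j$ are i.i.d., the sequence
$d_{j_1},\dotsc,d_{j_n}$ is i.i.d.\ and independent of the ordering.

Let $0\le h\le\varphi(m)/4$, and condition on the first $h$ steps and on
$d_{j_{h+1}}=d\ne0$. By Proposition \ref{T:intersection} applied to
$\Q d$ and $W_h$, at most $nh/\varphi(m)\le n/4$ indices $j$ satisfy
$d\zeta^j\in W_h$. The index $j_{h+1}$ is uniform among $n-h\ge3n/4$
possibilities, so the dimension increases with probability at least
$2/3$. Since $\Prob[d_{j_{h+1}}\ne0]\ge2\delta$, each of the first
$\lfloor\varphi(m)/4\rfloor+1$ steps increases the dimension with
conditional probability at least $4\delta/3$. Therefore
\[
\E\,2^{-\varrho}\le(1-2\delta/3)^{\varphi(m)/4}\le e^{-\delta\varphi(m)/6}.
\]
For prime $n$, corank at least $2$ requires an eigenvalue of order $n$
to vanish, and the last statement follows by a union bound.
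\end{proof}

\end{document}
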